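# How good are global Newton methods in a fixed dimension?

Claude

*Autonomous unpublished manuscript*

ABSTRACT: 1) Fix $n\ge2$, put $k=\lfloor n/2\rfloor$, and let the condition number $Q$ be sufficiently large in terms of $n$. To reduce the residual by a factor $\epsilon\le 1/2$ over the class $C^1(\mu,\lambda)$ on $\mathbb R^n$, every deterministic local algorithm needs at least
$$c_n\,Q^{k/(k+1)}\Big(1+\frac{\ln(1/\epsilon)}{\ln Q}\Big)$$
steps. This includes all deterministic global Newton methods. In the bound of Goldstein (1989), the coefficient of $\ln(1/\epsilon)$ stays bounded as $Q$ grows with $n$ fixed. 2) In the plane, $O(Q^{2/3}\ln Q\,\ln(Q/\epsilon))$ values of the map suffice for $Q\ge2$. The exponent of $Q$ in the plane therefore lies between $1/2$ and $2/3$. Its exact value is left open.

KEYWORDS: Global Newton methods, condition number, lower bounds, computational complexity

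Let $C^1(\mu,\lambda)$ consist of the continuously differentiable maps $F:\mathbb R^n\to\mathbb R^n$ whose derivative $D(x)$ has all its singular values in $[\mu,\lambda]$ at every point. Here $\mu>0$, and $Q=\lambda/\mu$. Goldstein (1989, Theorem 2) showed that no global Newton method converges faster than linearly over this class. He applied a theorem of Nemirovsky and Yudin (1979) to the gradients of strongly convex functions. For small $\epsilon$, the resulting lower bound on the number of steps has order $R\ln(1/\epsilon)$, where
$$R=\frac{\min(n,\sqrt Q)}{\ln\min(n,\sqrt Q)}.$$
We call the coefficient of $\ln(1/\epsilon)$ in such a bound its *rate*.

Convex functions cannot give much more. The center of gravity method of Levin (1965) has rate $O(n)$ on them, whatever $Q$ may be. Sharp first-order bounds for convex problems in all dimensions appear in arXiv:2612.37288 (2026), where the smooth strongly convex case is governed by $\min(n,\sqrt Q)$.

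For non-symmetric derivatives, Jang and Ryu (2026) proved that derivatives of any fixed order do not help a deterministic method find the fixed point of a contraction $T$. With $F=I-T$ this gives a rate of order $Q$, but their dimension exceeds the number of steps. Hirsch, Papadimitriou and Vavasis (1989) proved lower bounds in a fixed dimension for Brouwer's problem, in which no invertibility is required. We know of no published lower bound for $C^1(\mu,\lambda)$ in a fixed dimension whose rate is unbounded in $Q$.

Theorem 1 below gives the rate $c_nQ^{k/(k+1)}/\ln Q$ for deterministic algorithms and large $Q$. Two variables thus suffice for the rate $\sqrt Q/\ln Q$, which the formula for $R$ gives when $n\ge\sqrt Q$. Four variables give a higher power of $Q$ than convex functions give in any dimension. The exponent tends to 1 as $n$ increases. Our constants depend on $n$, and we make no claim when $n$ grows with $Q$.

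The idea of hiding a root at the end of a thin tube comes from Hirsch, Papadimitriou and Vavasis. Here the tube is built into a diffeomorphism, and $k$ tubes are coupled so that the search costs multiply. Each additional tube multiplies the cost and the condition number by factors of the same order.

Theorem 2 is an upper bound in the plane. Locating a root by winding numbers is classical; see Boult and Sikorski (1989) for their computation from a Lipschitz bound on $F$. We use the Lipschitz bound on $F^{-1}$ as well.

Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

**REMARK 1.** Hadamard's theorem states that a $C^1$ map of $\mathbb R^n$ into itself with $\sup_x\|D(x)^{-1}\|<\infty$ is a homeomorphism onto $\mathbb R^n$ (Ortega and Rheinboldt 1970, 5.3.10). Each $F\in C^1(\mu,\lambda)$ therefore has exactly one root. The mean value inequality for $F$ and $F^{-1}$ gives
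$$\mu\|x-x'\|\le\|F(x)-F(x')\|\le\lambda\|x-x'\|. \tag{1}$$

**ALGORITHMS.** A *local algorithm* knows $n,\mu,\lambda,\epsilon$ and a starting point $x^0$. At each step it receives the germ of $F$ at its current point and chooses the next point by any deterministic rule based on the germs received. The germ determines the value and all derivatives that exist there, so Goldstein's algorithms B(F) are included.

Let $N(n,Q,\epsilon)$ be the least $N$ for which some local algorithm guarantees
$$\min_{s<N}\|F(x^s)\|\le\epsilon\|F(x^0)\|$$
for all $F\in C^1(\mu,\lambda)$ and all $x^0$.

**REMARK 2.** Restarting from the best point gives $N(n,Q,\epsilon^p)\le pN(n,Q,\epsilon)$ for positive integers $p$. Also $N(n,Q,1/2)\le1+(4Q+1)^n$. Indeed, the root lies within $r=\|F(x^0)\|/\mu$ of $x^0$, and we may search an $r/(2Q)$-net of that ball. Linear convergence is therefore attainable in every finite dimension. The question is its rate.

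We begin the lower bound with a game. There is a countable family of *bits*, which are variables with values 0 or 1. Initially all are free. A *question* is an equation $\sum_{b\in B}b=j$, where $B$ is a finite set of bits. Questions arrive one at a time. We may *deny* a question, or we may *settle* it by permanently fixing enough bits that all bits of $B$ are fixed.

**LEMMA 1.** We can play so that at all times:

(a) the number of fixed bits is at most the number of questions asked;

(b) the free bits can be given values that make every denied equation false.

PROOF. We first recall the permanent lemma (Alon 1999), with its proof in the case needed. Suppose that $s$ questions involve no free bits other than $b_1,\dots,b_s$, and that the $j$th involves $b_j$. Let $P$ be the product of the differences between their two sides. Its degree is at most $s$. The coefficient of $b_1\cdots b_s$ is the permanent of a 0–1 matrix with ones on the diagonal, so it is positive. This coefficient equals
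$$\sum_{b\in\{0,1\}^s}(-1)^{s-b_1-\dots-b_s}P(b).$$
Hence some choice of the bits makes all $s$ equations false.

During play we keep a list of *pending* denied questions. Each is assigned one of its own free bits, with different bits for different questions. All other denied questions will already be false on fixed bits.

When a question arrives, form the smallest set $X$ with the following properties. It contains the free bits of the new question. Whenever it contains the bit assigned to a pending question, it contains all free bits of that question.

If $X$ contains an unassigned bit, take a shortest chain of these inclusions leading to one, and shift the assignments along the chain. This releases a bit for the new question, which we deny and add to the list.

Otherwise the bits of $X$ are assigned to $|X|$ pending questions, all of whose free bits lie in $X$. Fix $X$ so that these questions are false, and remove them from the list. The new question is now settled. The remaining pending questions keep their assigned bits.

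Each fixed bit corresponds to a different removed question, which proves (a). For (b), set the unassigned free bits to zero and apply the permanent lemma to the pending questions. ∎

**THE MAPS.** Let $n=2k$, and let $K\ge2$ be an integer. No constant below depends on $K$ or on the values of the bits. Write $x=(x_1,\dots,x_k)$ with $x_i\in\mathbb R^2$, and $x_{>i}=(x_{i+1},\dots,x_k)$. Put
$$\Lambda x=(x_1/K,\ x_2/K^2,\ \dots,\ x_k/K^k).$$
Each *level* $i=1,\dots,k$ will have a diffeomorphism $\Phi_i$ that changes only the $i$th pair of coordinates.

Level $i$ has its own bits, indexed by $(\sigma,l)$ with $\sigma\in\mathbb Z^{2(k-i)}$ and $1\le l\le K$. The $K$ bits with a given $\sigma$ form a *string*. At level $k$ there is just one string. For $(\tau,v)\in\mathbb Z\times\mathbb Z^{2(k-i)}$ define
$$B_i(\tau,v)=\{(\sigma,l):\ l\le\tau-2K,\quad l\le2K-\|v-K\sigma\|_\infty\},$$
and let $h_i(\tau,v)$ be the sum of these bits.

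The set $B_i(\tau,v)$ increases with $\tau$. It meets at most $4^{2k}$ strings, each in an initial segment. The length of each segment changes by at most one when $(\tau,v)$ moves by one in the maximum norm. Thus $0\le h_i\le4^{2k}K$, and neighboring values of $h_i$ differ by at most $C$.

Choose a smooth $\varphi\ge0$ supported in $[-3/4,3/4]$ with $\sum_{j\in\mathbb Z}\varphi(s-j)=1$. Extend $h_i$ to real arguments by
$$h_i(p)=\sum_{q\text{ integral}}h_i(q)\prod_l\varphi(p_l-q_l).$$
The extension has gradient at most $C$. It vanishes when its first argument is at most $2K$, and it is constant within maximum distance $1/4$ of each lattice point.

Next choose smooth functions as follows.

- $W:\mathbb R\to[1/K,1]$ equals 1 for $t\le1$, equals $1/K$ for $t\ge2$, and has $|W'|\le2$.
- $\chi:\mathbb R\to[0,1]$ equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.
- $\beta:\mathbb R\to[0,1]$ equals 1 on $[4,6]$, vanishes outside $[-20,30]$, and has $|\beta'|\le1/10$.

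Put $a=k+40+4^{2k}$. For $1\le i\le k+1$ define the closed set
$$E_i=\{m\in\mathbb R^{2k}:\ \|m_j\|\le2^{1-i}\text{ for }j<i,\quad \|m_j\|\le a+1-i\text{ for }j\ge i\}.$$
For $i\le k$ choose a smooth *gate* $g_i$, with values in $[0,1]$, that depends only on the pairs $m_j$ with $j\ne i$. It equals 1 when those pairs satisfy the inequalities of $E_{i+1}$. It vanishes unless they satisfy the inequalities of $E_i$. A product of cutoffs does this with gradient at most $C$. When $k=1$, take $g_1=1$.

Given $m$, put
$$\gamma_i(t)=K^{-1}h_i(Kt,\ K^2m_{i+1},\ \dots,\ K^{k-i+1}m_k),$$
$$\Gamma_i(t,\omega)=\big(t,\ \gamma_i(t)+W(t)\omega\big).$$
Write $m_i=\Gamma_i(t,\omega)$. The map $\Phi_i$ replaces $m_i$ by $\Gamma_i(t',\omega)$, where
$$t'=t-5g_i\,\chi(\omega)\beta(t). \tag{2}$$
Since $1/2\le\partial t'/\partial t\le3/2$, it is a smooth diffeomorphism. Note that $t'\le t$, that $\gamma_i(t)=0$ for $t\le2$, and that $\Gamma_i$ is the identity for $t\le1$.

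The *tube* at level $i$ is $\Gamma_i([-20,30]\times[-2,2])$. It lies in the disc of radius $a-k$. The map $\Phi_i$ moves $m$ only if $m_i$ is in the tube and $g_i\ne0$. In particular it is the identity outside $E_i$.

Finally, set
$$F=\Phi_k\circ\dots\circ\Phi_1\circ\Lambda .$$
For a point $x$ we write $u=\Lambda x$ and $y=F(x)$. After the first $i$ diffeomorphisms the point is
$$m^i=(y_1,\dots,y_i,u_{i+1},\dots,u_k).$$
Since every $E_i$ lies in $E_1$,
$$\|F(0)\|\le ak,\qquad F(x)=\Lambda x\quad\text{for }\|x\|>r_0:=akK^k. \tag{3}$$

**LEMMA 2.** For every choice of the bits and every $x$,
$$\|D(x)\|\le C,\qquad\|D(x)^{-1}\|\le CK^{k+1}.$$

PROOF. Let $dx$ be a tangent vector and $dy=D(x)dx$. At level $i$ we have $u_i=\Gamma_i(t,\omega)$ and $y_i=\Gamma_i(t',\omega)$. The last arguments of $h_i$ are $x_{>i}/K^{i-1}$. With $e_i=K^{-i}\|dx_{>i}\|$, we get
$$|d[\gamma_i(t)]|\le C(|dt|+e_i),\qquad |dg_i|\le C(\|dy_{<i}\|+e_i).$$
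The first inequality also holds with $t'$ in place of $t$.

If $|\omega|>2$, then $y_i=u_i$ nearby, and (4)–(6) below are immediate. Suppose that $|\omega|\le2$. Differentiating $u_i=\Gamma_i(t,\omega)$ and using $W\ge1/K$ gives
$$|dt|+|d\omega|\le CK(\|du_i\|+e_i)\le C\|dx\|.$$
By (2),
$$\|dy_i\|\le C(\|dx\|+\|dy_{<i}\|). \tag{4}$$
Induction on $i$ proves the first assertion.

In the other direction, (2) gives $|dt|\le C(|dt'|+|d\omega|+|dg_i|)$. Since $x_i=K^iu_i$,
$$\|dx_i\|\le CK^i\big(|dt'|+|d\omega|+\|dy_{<i}\|\big)+C\|dx_{>i}\|.$$
Differentiating $y_i=\Gamma_i(t',\omega)$ gives $|dt'|+|d\omega|\le CK(\|dy_i\|+e_i)$. Hence
$$\|dx_i\|\le CK^{i+1}\|dy\|+CK\|dx_{>i}\|. \tag{5}$$
If $\|y_i\|<1$, then $(t',\omega)=y_i$ nearby, and we have the better estimate
$$\|dx_i\|\le CK^{i}\|dy\|+C\|dx_{>i}\|. \tag{6}$$

We need (5) at most once. If every $\|y_i\|<1$, use (6) for $i=k,\dots,1$. Otherwise let $i$ be the first index with $\|y_i\|\ge1$. All gates $g_j$ with $j>i$ vanish nearby, so $y_j=x_j/K^j$ for these $j$. Thus $\|dx_{>i}\|\le K^k\|dy\|$. Now use (5) at level $i$ and (6) at levels $i-1,\dots,1$. In either case $\|dx\|\le CK^{k+1}\|dy\|$. ∎

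**LEMMA 3.** There is an integer $M\ge1$, depending only on $n$, with the following property. Let
$$N_0=\big\lfloor (K/(4M+2))^k\big\rfloor .$$
If $N_0$ points are presented one at a time, we can answer each with a germ and afterwards choose the bits so that all answers are germs of $F$, and none of the points satisfies $F(x)\in E_{k+1}$. In particular, $\|F(x)\|>2^{-k}$ at each of them.

PROOF. The *site* of $x$ at level $i$ is the lattice point nearest to $(x_i,\dots,x_k)/K^{i-1}$, with ties broken by a fixed rule. There is a single site at level $k+1$. Observe that the sites at level $i+1$ index the strings at level $i$.

Write a site at level $i\le k$ as $(\tau,\nu,v)$, with $\tau,\nu\in\mathbb Z$, and put
$$B^*=\bigcup_{\|v'-v\|_\infty\le1}B_i(\tau+1,v').$$
Let $x$ have this site, and write $u_i=(t,w)$. We use two facts.

(i) The germ of $\Phi_i$ at $m^{i-1}$ depends only on the bits in $B^*$, and on no bits when $t<2$. Indeed, it uses $h_i$ only near $(Kt,x_{>i}/K^{i-1})$ and $(Kt',x_{>i}/K^{i-1})$. We have $t'\le t$, and $B_i$ increases with its first argument.

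(ii) If $t\ge2$ and $u_i$ is in the tube, then
$$\Big|\sum_{b\in B^*}b-\nu\Big|\le M$$
for a suitable $M$. Indeed, $|Kw-\nu|\le1/2$ and $|Kw-K\gamma_i(t)|\le2$. Moreover, $K\gamma_i(t)$ is an average of sums over sets that differ from $B^*$ in at most $C$ bits.

We play a separate game of Lemma 1 at each level. Given $x$, go through $i=1,\dots,k$. On reaching level $i$ we know $m^{i-1}$.

If $m^{i-1}\notin E_i$, the germ of $\Phi_i$ there is the identity. Otherwise we *visit* the site of $x$ at level $i$. On the first visit to a site we ask the $2M+1$ questions
$$\sum_{b\in B^*}b=\nu+j,\qquad j=-M,\dots,M.$$
If one of them is settled, or if $t<2$, the germ is determined by (i). If all are denied and $t\ge2$, then by (ii) the point is outside the closed tube, and the germ is the identity.

In every case the germ, and with it $m^i$, is the same for all bit values that respect the fixed bits and the denials. We answer with the composite germ. If $m^k\in E_{k+1}$, we count a visit at level $k+1$. After the last point we complete the bits by Lemma 1(b). All answers are then correct.

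Let $N_i$ be the number of different sites visited at level $i$, for $1\le i\le k+1$. Clearly $N_1\le N_0$. Suppose that $x$ visits the site $\sigma$ at level $i+1$, so that $m^i\in E_{i+1}$. Then $g_i=1$ and $\|y_i\|\le1/2$. Hence $(t',\omega)=y_i$ and $\chi(\omega)=1$, and the unique solution of (2) is $t=t'+5$.

It follows that $u_i$ is in the tube, that $t\ge4$, and that $m^{i-1}\in E_i$. So $x$ also visited its site $(\tau,\nu,v)$ at level $i$. By (ii), one of the questions there is true. That question was settled, and all of $B^*$ was fixed during play.

Now $\tau\ge3K$ and $\|v-K\sigma\|_\infty\le(K+1)/2\le K$. Thus $B^*$ contains the whole string $\sigma$. Different sites $\sigma$ give disjoint strings, so Lemma 1(a) yields
$$KN_{i+1}\le(2M+1)N_i .$$
Therefore $N_{k+1}\le((2M+1)/K)^kN_0<1$. ∎

To repeat the construction at smaller scales, we make $F$ agree near its root with a translate of $\Lambda$. We do this by changing a linear map slowly in the logarithm of the radius, a device familiar from the spiral maps of John (1961). Put
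$$\rho=2^{-k-1},\qquad\rho_1=\rho K^{-3}.$$

**LEMMA 4.** Let $z$ be the root of $F$. Then $\|z\|\le r_0$, and $F$ maps the ball $\|x-z\|\le\rho$ into $E_{k+1}$. We can change $F$ inside this ball to a smooth map $\tilde F$ that satisfies the bounds of Lemma 2 and equals $\Lambda(x-z)$ for $\|x-z\|\le\rho_1$.

PROOF. The first assertion follows from (3). Define $z$, in the order $i=k,\dots,1$, by
$$z_i=\big(5K^i,\ K^{i-1}h_i(5K,z_{>i}/K^{i-1})\big).$$
Inductively the arguments of $h_i$ are integers, and $z_i\in K^{i-1}\mathbb Z^2$.

For $\|x-z\|\le\rho$, the arguments $(Kt,x_{>i}/K^{i-1})$ stay within $1/4$ of these integers. So each $\gamma_i(t)$ is constant on this ball, and
$$(t-5,\omega)=K^{-i}\operatorname{diag}(1,K)(x_i-z_i).$$
This vector has norm at most $\rho$, so every $u_i$ lies in its tube. Induction on $i=1,\dots,k$ now gives $g_i=1$ and $y_i=(t-5,\omega)$. Put
$$\Lambda_s=\Lambda\operatorname{diag}(1,e^s,\dots,1,e^s).$$
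We have shown that $F(x)=\Lambda_{\ln K}(x-z)\in E_{k+1}$ on the ball. In particular, $z$ is the root.

Since $\ln(\rho/\rho_1)=3\ln K$, there is a smooth function $s(r)$ with values in $[0,\ln K]$ that vanishes for $r\le\rho_1$, equals $\ln K$ near $\rho$, and has $|rs'(r)|\le1/2$. On the ball set
$$\tilde F(x)=\Lambda_{s(\|x-z\|)}(x-z).$$
Its derivative is $\Lambda_s(I+Z)$ with $\|Z\|\le1/2$. The singular values of $\Lambda_s$ lie in $[K^{-k},1]$, so the bounds of Lemma 2 hold. ∎

**THEOREM 1.** Let $n\ge2$ and $k=\lfloor n/2\rfloor$. There are $c_n>0$ and $Q_n$ such that, for $Q\ge Q_n$ and $0<\epsilon\le1/2$,
$$N(n,Q,\epsilon)\ \ge\ c_n\,Q^{k/(k+1)}\Big(1+\frac{\ln(1/\epsilon)}{\ln Q}\Big).$$
The bound remains true when the maps are required to be infinitely differentiable.

PROOF. Suppose first that $n=2k$, and take $x^0=0$. Let $C_0\ge1$ serve as the constant in Lemmas 2 and 4, and choose
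$$K=\big\lfloor(Q/C_0^2)^{1/(k+1)}\big\rfloor .$$
For large $Q$ we have $K\ge4M+2$ and $N_0\ge cQ^{k/(k+1)}$. A map with the derivative bounds of Lemma 2 belongs to $C^1(\mu,\lambda)$ after multiplication by $\lambda/C_0$. This does not affect ratios of residuals, so we omit the factor.

By Lemma 3 and (3), $N_0$ steps cannot guarantee a reduction by the factor $2^{-k}/(ak)$. Remark 2 then gives
$$N(n,Q,\epsilon)\ge cN_0\qquad\text{for }\epsilon\le1/2. \tag{7}$$

Next we play $J$ stages of $N_0$ steps each. Put $\theta=\rho_1/(2r_0)$ and $o_1=0$. During stage $s$, pass each point $x$ of the algorithm to a fresh copy of Lemma 3 as $(x-o_s)/\theta^{s-1}$. At the end of the stage this gives a map $F_s$ with root $z_s$. Put $o_{s+1}=o_s+\theta^{s-1}z_s$. The final map is
$$\mathcal F(x)=\Lambda x+\sum_{s=1}^J\theta^{s-1}(\tilde F_s-\Lambda)\Big(\frac{x-o_s}{\theta^{s-1}}\Big).$$
During stage $s$ we answer with the germ of this expression, omitting the later terms and using $F_s$ in place of $\tilde F_s$.

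We check that these answers are correct. Let $V_s$ be the closed ball of radius $\theta^{s-1}\rho$ about $o_{s+1}$. By Lemmas 3 and 4, the points of stage $s$ lie outside $V_s$. The replacement of $F_s$ by $\tilde F_s$ takes place inside $V_s$. The support of term $s+1$ and the ball $V_{s+1}$ both lie within distance $2\theta^sr_0=\theta^{s-1}\rho_1$ of $o_{s+1}$. Thus the balls $V_s$ decrease, and every change made after stage $s$ lies in $V_s$.

We also check the derivative bounds. By induction, the expression through term $s$ equals $\Lambda(x-o_{s+1})$ on the ball of radius $\theta^{s-1}\rho_1$ about $o_{s+1}$. Term $s+1$ is supported in the concentric ball of half that radius. Adding it turns the map on the larger ball into
$$\theta^s\tilde F_{s+1}\big((x-o_{s+1})/\theta^s\big),$$
which continues the induction. Rescaling in this way preserves derivative bounds. So $\mathcal F$ is smooth and satisfies the bounds of Lemma 2 with constant $C_0$, for every $J$.

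The root of $\mathcal F$ is $o_{J+1}$, and all $JN_0$ points lie outside $V_J$. By (1) and (3), each of them satisfies
$$\frac{\|\mathcal F(x)\|}{\|\mathcal F(0)\|}>\frac{\theta^{J-1}\rho}{ak\,C_0K^{k+1}}\ge K^{-CJ}.$$
Consequently
$$N(n,Q,\epsilon)\ge N_0\Big\lfloor\frac{\ln(1/\epsilon)}{C\ln K}\Big\rfloor.$$
Together with (7) and $K\le Q$, this proves the theorem for even $n$.

For odd $n$, append a variable $\xi$ and the component $\mu\xi$, and start at $\xi=0$. This gives the algorithm no further information and cannot decrease a residual. ∎

We turn to the upper bound in the plane. Let $Q\ge2$, and scale $F$ so that $\mu=1$ and $\lambda=Q$. Given $\eta>0$, call two points $p,p'$ *linked* if
$$\|F(p)-F(p')\|\le\eta\qquad\text{or}\qquad Q\|p-p'\|<\max(\|F(p)\|,\|F(p')\|).$$
A *chain* on a segment is a finite sequence of its points, running from one endpoint to the other, in which consecutive points are linked. The sequence need not be monotone.

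**LEMMA 5.** A chain on a segment of length at most $20\eta$, together with the values of $F$ on the chain, can be found with $O(Q^{2/3}\ln Q)$ evaluations.

PROOF. Divide the segment into $\lceil20Q\rceil$ equal parts. By (1), adjacent grid points are linked.

Put $T=Q^{1/3}\eta$. Partition the image plane into half-open squares of side $\eta/2$. Separately, partition the segment into $\lceil20Q^{2/3}\rceil$ pieces of length at most $T/Q$. Give each grid point $p$ a *color*. If $\|F(p)\|\le T$, its color is the square containing $F(p)$. Otherwise its color is the piece containing $p$. There are $O(Q^{2/3})$ colors, and one evaluation determines the color of a point. Points of the same color are linked.

Keep a set of *reached* colors. Each has a representative joined to the first endpoint by a known sequence of links. Initially only the color of that endpoint is reached. If the color of the last endpoint is reached, we have a chain.

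Otherwise bisect the grid, always keeping one end with a reached color and one with an unreached color. After $O(\ln Q)$ evaluations the two ends are adjacent. The first is linked both to its representative and to the second, so the second represents a newly reached color. This can happen only $O(Q^{2/3})$ times. ∎

**LEMMA 6.** Take chains on the four sides of a rectangle $P$, in order, and join their images under $F$ to form a closed polygon. Suppose that the root $z$ is farther than $\eta$ from $\partial P$. Then the polygon avoids 0, and its winding number about 0 is nonzero exactly when $z\in P$.

PROOF. Let $p,p'$ be consecutive points of a chain. We claim that the path $F([p,p'])$ and the chord $[F(p),F(p')]$ lie in a common simply connected set that omits 0.

Suppose that $\|F(p)-F(p')\|\le\eta$, and let $U$ be the closed disc of radius $\eta$ about $p$. By (1), $U$ contains both $[p,p']$ and the inverse image of the chord. It does not contain $z$. So $F(U)$ is the required set.

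In the other case we may suppose that $Q\|p-p'\|<\|F(p)\|$. The closed disc of radius $Q\|p-p'\|$ about $F(p)$ is then the required set.

Each chain, traversed along its side, can be deformed within that side to the direct traversal. Hence the polygon is homotopic to $F(\partial P)$ in $\mathbb R^2\setminus\{0\}$. Since $F$ is a homeomorphism, this loop is contractible exactly when $\partial P$ is contractible in $\mathbb R^2\setminus\{z\}$, that is, when $z\notin P$. ∎

**ALGORITHM WIND.** Start with the square of side $2\|F(x^0)\|$ centered at $x^0$. In each round, write the current square as $[0,r]^2$ by translating coordinates, and put
$$\eta=r/10,\qquad P=[-2\eta,\ r/2]\times[-2\eta,\ r+2\eta].$$
Use Lemma 5 to form the polygon of Lemma 6. If it avoids 0 and has winding number zero, keep the part of the square with first coordinate at least $0.4r$. Otherwise keep the part with first coordinate at most $0.6r$.

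Make the corresponding test for the second coordinate. The two retained parts meet in a square of side $0.6r$, which is used in the next round. When $Qr\le\epsilon\|F(x^0)\|$, evaluate $F$ at the center and stop.

**THEOREM 2.** For $Q\ge2$ and $0<\epsilon\le1/2$,
$$N(2,Q,\epsilon)\le C\,Q^{2/3}\ln Q\,\ln(Q/\epsilon).$$
WIND attains this bound using values of $F$ only.

PROOF. By (1), the first square contains $z$. Suppose that the current square does. Then $z$ is at distance at least $2\eta$ from the three outer sides of $P$.

If its first coordinate is below $0.4r$, Lemma 6 gives a nonzero winding number. If that coordinate is above $0.6r$, Lemma 6 gives winding number zero. In the remaining case both choices retain $z$. The second coordinate is treated in the same way, so every square contains $z$.

There are $O(\ln(Q/\epsilon))$ rounds. Each uses eight chains on segments of length at most $14\eta$. By (1), the residual at the last center is at most $Qr$. ∎

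**Comparing the algorithms.** Suppose also that $D$ has Lipschitz constant $L$, and that $S=L\|F(x^0)\|/\mu^2\ge1$. Goldstein's test for an approximate root is $\|F(x)\|\le\mu^2/(4L)$, which corresponds to $\epsilon=1/(4S)$. His estimates for SGN, a version of the method of Smale (1986), and for his two gradient methods compare with Theorem 2 as follows.

| Algorithm | Order of the step bound | Restriction |
|---|---|---|
| SGN | $S\ln\ln 8Q$ | none |
| GRAD2 | $(S+Q^2)\ln4S$ | none |
| GRAD1 | $Q\ln4SQ$ | symmetric positive definite $D$ |
| WIND | $Q^{2/3}\ln Q\,\ln4SQ$ | $n=2$ |

In the plane, then, logarithmic dependence on $S$ and sublinear dependence on $Q$ can be had together without symmetry.

When no bound on $L$ is given and $Q$ is large, the best deterministic rate in the plane lies between $cQ^{1/2}/\ln Q$ and $CQ^{2/3}\ln Q$. In six dimensions it is at least $cQ^{3/4}/\ln Q$, so the power of $Q$ does depend on the dimension. We have not determined the exact power in any dimension $n\ge2$, and Theorem 1 does not cover randomized algorithms.
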